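# Exploiting the Past Can Destabilize CSMA Scheduling: An Unbounded Throughput Gap for Logarithmic and Steeper Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed CSMA, introduced by Kwak, Lee and Eun, computes each schedule from the one used $T$ slots earlier. It was proved throughput optimal for link weights of $\log\log$ type, and simulations suggested that its benefits persist for the steeper weights $\log(1+Q)$ and $Q$. We show that with such weights the use of past schedules can cost almost all of the throughput. For every $\epsilon\in(0,1/2)$ we construct a conflict graph and a direction of arrival rates with the following property. Let each of the $N$ links use access probability $1/N$ and a local weight $h$ with $h(0)=0$ and $h(x)\ge\log(1+x)$. Then, at every load between $\epsilon$ and $1-\epsilon$, conventional CSMA ($T=1$) is positive recurrent, while delayed CSMA is transient for every order $T\ge2$. We also show that for $T=3$ and all $T\ge5$, the same weights make delayed CSMA transient at some rates inside the capacity region of the $6\times6$ torus.

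## 1 Introduction

A wireless scheduler should keep its queues stable whenever this is possible, and should need little communication to do so. Max-weight scheduling [2] meets the first requirement but is centralized. CSMA algorithms based on Glauber dynamics are distributed, and are throughput optimal when the weight of a link grows slowly enough with its queue: as $\log\log Q$ in [3], or slightly more slowly than $\log Q$ in [4]. Their weakness is delay, since a link that holds the medium tends to keep it for a long time.

Kwak, Lee and Eun [1] address this by interleaving $T$ copies of the dynamics. For fixed fugacities, their *delayed CSMA* has the same stationary service rates for every $T$. They prove it throughput optimal for $\log\log$ weights with a floor that depends on the longest queue [1, Proposition 5], and report simulated gains for the weights $\log(1+Q)$ and $Q$ as well. Huang and Lin [5] reduce delay by a related use of virtual channels. Yun et al. [6] obtain constant asymptotic delay per link when the number of such channels is logarithmic in the mixing time. These results suggest that interleaving costs transient time but no throughput.

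The closest negative result is due to Ghaderi, Borst and Whiting [7]. They show that single-channel random access with superlinear activity functions is unstable on a six-node graph at loads close to one. The loss there comes from the weights, and it does not tell us whether interleaving helps or hurts. Bonald and Feuillet [8] find a loss of about 15% in a two-channel flow-level model with access points. Zocca [9] shows that the aggregate throughput of a saturated network, in the high-activation limit, is non-increasing in the number of channels. In both models a transmitter uses only one channel at a time. Delayed CSMA has no such restriction, and its capacity region does not depend on $T$.

In this paper we show that interleaving itself can destroy stability, and that the worst-case loss is as large as it could be. We consider local weights that vanish at zero and are at least $\log(1+Q)$, with access probability $1/N$. On a suitable graph and ray of arrival rates, conventional CSMA is stable at all loads in $[\epsilon,1-\epsilon]$. Changing only $T$, to any value above one, makes the network unstable at all of these loads. Hence no order $T\ge2$ is guaranteed to retain any positive fraction of the throughput of conventional CSMA. To our knowledge, no separation of this kind was known, even by a constant factor.

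Section 2 describes the model. Section 3 states the main result, develops the tools, treats the torus, and builds the network. Section 4 analyzes that network, with the stability proof deferred to the Appendix. Section 5 concludes.

## 2 Preliminaries

### 2.1 Network Model

We use the model of [1]. There are $N$ links, which are the vertices of a conflict graph, and a feasible schedule is an independent set. Arrivals $A_v(t)$ are Bernoulli with mean $\eta_v\in(0,1)$, independently over links and slots. If $\sigma_v(t)$ indicates that $v$ is active in slot $t$, then
$$Q_v(t)=[Q_v(t-1)+A_v(t)-\sigma_v(t)]^+. \tag{1}$$
We write $\|Q\|=\max_vQ_v$.

### 2.2 Delayed CSMA as Interleaved Glauber Dynamics

In each slot every link *attempts* independently with probability $p\in(0,1)$. A link is *selected* if it attempts and none of its neighbors does. It is *unblocked* in slot $t$ if none of its neighbors is active in $\sigma(t-T)$.

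A selected, unblocked link $v$ draws a uniform coin from $[0,1]$. It is active in slot $t$ if and only if the coin is at most $\lambda/(1+\lambda)$, where $\lambda=e^{h(Q_v(t-1))}$. Every other link sets $\sigma_v(t)=\sigma_v(t-T)$. The case $T=1$ is conventional CSMA. Throughout, we assume
$$h(0)=0,\qquad \log(1+x)\le h(x)<\infty . \tag{2}$$

We call a residue class of slots modulo $T$ a *channel*. The channels interact only through the queues. A set of links is *active* on a channel if at least one of its links is, and *unblocked* if all of its links are. We use three elementary facts.

- **(P1)** With probability at least a constant $\beta>0$, a given unblocked link is the only one to attempt and is active after the update. For $p=1/N$ we can take $\beta=1/(6N)$.
- **(P2)** An active link with queue $q$ turns off with probability at most $p/(q+2)$.
- **(P3)** The union of two consecutive schedules of a channel is feasible.

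### 2.3 Capacity Region and Stability

The capacity region $\mathbb C$ is the convex hull of the feasible schedules. The *load* of $\boldsymbol\eta$ is the least $\rho$ with $\boldsymbol\eta\in\rho\,\mathbb C$.

The queues and the last $T$ schedules form a Markov chain. It is irreducible, because links can be switched one at a time, an inactive link can gain a packet, an active link can lose one, and any queue can stay unchanged. We call the network *stable* if this chain is positive recurrent. If it is transient, then $\|Q(t)\|\to\infty$ almost surely, so the time-average stability criterion of [1] fails too.

## 3 How Delayed CSMA Gets Trapped

### 3.1 Motivation and Our Approach

Our main result is the following.

**Proposition 1.** *For every $\epsilon\in(0,1/2)$ there are a conflict graph and a vector $\boldsymbol\eta^*$ of load one with the following property. Let $p=1/N$, let $h$ satisfy (2), and let the arrival rates be $\rho\boldsymbol\eta^*$ with $\rho\in[\epsilon,1-\epsilon]$. Then the chain is positive recurrent for $T=1$ and transient for every $T\ge2$.*

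Under conventional CSMA, a link that keeps the medium drains its queue, and so eventually lets go. Conversely, a link that is kept out builds a long queue, and so holds the medium once it gets in. Interleaving removes both safeguards.

First, a link that keeps only one channel may see its queue grow, and then never lets go. We call this a *lock*. A lock needs arrival rates above $1/T$, so it cannot give Proposition 1 for small $T$.

Second, a link that is kept out of one channel may be drained on another, and then holds the first only briefly. To exploit this we build rings of links that pass the medium around inefficiently. Each ring has *gates* that stop the rotation when their queues are long. With one channel the gates fill up and do so. With two or more channels, two rings can rotate at once, each keeping the gates of the other drained.

Locks resemble the failure of local pooling in greedy scheduling [10], and instability through growing cycles is familiar from [11].

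### 3.2 Holding and Releasing a Channel

In Sections 3 and 4, constants $C$ and those in $O(\cdot)$ may depend on the graph, $p$, $h$, $T$ and the rates, but not on the initial state. The lemmas may be started at any stopping time. We ignore the rounding of times to integers. The first lemma is a form of Hajek's drift bound [12].

**Lemma 1.** *Let $Y_j$ be an adapted process, $\tau$ a stopping time, $0<c\le1\le b$, and $d\ge0$. Suppose that for $j<\tau$ the increment $\Delta=Y_{j+1}-Y_j$ satisfies $|\Delta|\le b$ and, conditionally on the past, $\mathbb E\Delta^2\le b$ and $\mathbb E\Delta\le-c+d\,\mathbf 1\{Y_j\le b\}$. Then*
$$\mathbb P\{j\le\tau,\ Y_j>(Y_0-cj/2)^++y\}\le(1+4d/c)\,e^{-cy/(2b)}.$$

**Proof:** Put $\theta=c/(2b)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\theta Y_{j+1}}$ is at most $(1-\theta c/2)e^{\theta Y_j}+2\theta d$ when $j<\tau$. Thus $\mathbb E[e^{\theta Y_j};j\le\tau]\le e^{\theta(Y_0-cj/2)}+4d/c$. Apply Markov's inequality. $\square$

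We say that $u$ *misses* slot $t$ at level $M$ if $u$ is unblocked, $Q_u(t-1)\ge M$, and $\sigma_u(t)=0$.

**Lemma 2.** *Among $X$ consecutive slots, the expected number that a link misses at level $M\ge1$ is at most $C(1+X/M)$.*

**Proof:** Fix a channel. By (P2), the expected number of turn-offs with queue at least $M/2$ is at most $2X/M$. Two successive turn-ons with queue at least $M$ are separated either by such a turn-off or by more than $M/2$ slots. The expected number of these turn-ons is therefore at most $1+4X/M$.

By (P1), each update that finds the link unblocked, inactive and with queue at least $M$ produces such a turn-on with probability at least $\beta$. Every missed slot is an update of this kind or one of the turn-offs counted above. $\square$

Call an interval of at most $X$ slots *$X$-typical* if every link misses at most $X^{2/3}$ of them at level $\sqrt X$, and its arrivals in every subinterval are within $X^{2/3}$ of their mean. By Lemma 2 and Hoeffding's inequality, this has probability $1-O(X^{-1/6})$.

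Suppose that $u$ is unblocked on $sT$ channels, with $s>\eta_u$, during a part $[0,t]$ of a typical interval. Counting arrivals and services since the queue was last below $\sqrt X$, or since time $0$, gives for large $X$
$$Q_u(t)\le\big(Q_u(0)-(s-\eta_u)t\big)^++3X^{2/3}. \tag{3}$$

**Lemma 3** (Releasing). *Let $U$ be an independent set and $\mathcal K$ a set of $sT$ channels, with $\eta_u<s$ for all $u\in U$. Suppose the queues of $U$ are at most $q$, where $q\ge1$. With probability at least $1-Ce^{-\sqrt q/C}$, within $Cq$ slots either $U$ ceases to be unblocked on $\mathcal K$, or $U$ is inactive on all $T$ channels at once.*

**Proof:** Let $Y_u$ be $Q_u$ plus $1/\beta$ times the number of channels of $\mathcal K$ on which $u$ is inactive. Observe it every $T$ slots while $U$ is unblocked on $\mathcal K$. Arrivals contribute $T\eta_u$ to its drift. For large $Q_u$, a channel of $\mathcal K$ contributes at most $-1$ if $u$ is inactive there, by (P1), and at most $-1+O(1/Q_u)$ otherwise, by (P2). Lemma 1 thus gives a constant $C_1$ such that
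$$\mathbb P\Big\{U\text{ unblocked on }\mathcal K\text{ up to }t,\ \max_UQ_u(t)>\big(\max_UQ_u(0)-t/C_1\big)^++y\Big\}\le C_1e^{-y/C_1}.$$

Starting at time $C_1q$, make $\sqrt q$ trials, each of length $C_1\sqrt q+T$. Except with probability $C_1\sqrt q\,e^{-\sqrt q/C_1}$, every trial reached with $U$ still unblocked begins with queues at most $\sqrt q$.

Given such a beginning, with probability at least $1/2$, after $C_1\sqrt q$ slots either $U$ has been blocked or its queues are below a fixed constant. In the latter case, with probability bounded away from zero, exactly the links of $U$ attempt in each of the next $T$ slots and all become inactive. So each trial succeeds with probability bounded away from zero. $\square$

An independent set $I$ with $|I|\ge2$ is *firm* if every link with a neighbor in $I$ has at least two neighbors in $I$. It *holds* a channel if at most one of its links is inactive there. In that case all neighbors of $I$ are inactive, so $I$ is unblocked on the channel.

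**Lemma 4** (Holding). *Let a firm set $I$ hold a channel at time $0$. Let $\ell$ be positive and nondecreasing, and let $\tau$ be the first time $t$ at which a queue of $I$ is below $\ell(t)$. For $X\le\infty$, the probability that $I$ loses the channel by time $\min(\tau,X)$ is at most*
$$C\Big(\ell(0)^{-1}+\sum_{t<X}\ell(t)^{-2}\Big).$$

**Proof:** If all of $I$ is active at time $t<\tau$, an update turns off one link with probability $O(1/\ell(t))$, and two or more with probability $O(1/\ell(t)^2)$. While exactly one link is inactive, each update restores all of $I$ with probability at least $\beta$, and loses the channel with probability $O(1/\ell(t))$. Such a spell starting at time $t$ therefore ends in a loss with probability $O(1/\ell(t))$. Sum over the starting times, including a possible spell at time $0$. $\square$

### 3.3 Locked Schedules

**Proposition 2.** *Let $I_1,\dots,I_T$ be firm sets with union $U$, such that for every $j$ each link of $U$ belongs to $I_j$ or has a neighbor in it. Suppose that*
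$$\eta_u>s_u:=|\{j:u\in I_j\}|/T\qquad\text{for all }u\in U.$$
*Then the chain is transient for every $p\in(0,1)$ and every $h$ satisfying (2).*

**Proof:** Start with $I_j$ active on channel $j$ and all queues equal to $X$. Until some $I_j$ loses its channel, $u$ is served in at most $s_ut+T$ of the first $t$ slots. Put $\delta=\min_U(\eta_u-s_u)/2$. With probability tending to one as $X\to\infty$, the arrivals then keep every queue of $U$ above $\ell(t)=X/2+\delta t$ until the first loss. By Lemma 4, a loss while this bound is in force has probability $O(1/X)$. Hence the queues of $U$ tend to infinity with positive probability. $\square$

For example, take the torus grid $\mathbb Z_m^2$ with $6\mid m$. It is bipartite, so the uniform rate $\eta$ has load $2\eta$. Each of the three sets $\{(x,y):x+y\equiv j \pmod 3\}$ is independent, and every link outside it has exactly two neighbors in it. Dividing the channels evenly among these sets shows that delayed CSMA is transient when
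$$\eta>\lceil T/3\rceil/T.$$
This threshold is below $1/2$ for $T=3$ and all $T\ge5$. For the orders $5$ and $25$ simulated in [1], it corresponds to loads $0.8$ and $0.72$.

The proof uses only lower bounds on the fugacities, so it also covers weights with a floor. For these orders, $\log\log$ therefore cannot be replaced by $\log$ in [1, Proposition 5], even on a grid.

### 3.4 The Ring Network

Fix $\epsilon$, and let $n>3\cdot10^6/\epsilon$ be a multiple of $6$. The integers $K$ and $L$ will be chosen in the Appendix, depending only on $\epsilon$. There are three *rings*, each with positions $i\in\mathbb Z_n$. The links and all of their conflicts are as follows.

- **Stations.** At each position of each ring there is a station $F_i$ of two links. Stations of different rings conflict. Within a ring, $F_i$ and $F_j$ conflict unless $i\equiv j\pmod 6$ or their cyclic distance is at most $2$.
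- **Gates.** For each even $i$, a ring has a *block* $B_i=F_i\cup F_{i+1}$ and a gate $G_i$ of $K$ links. The gate conflicts with the stations of its own ring outside $B_i$.
- **Leaders.** Define $19$ independent sets $S_\alpha$. One consists of all gates. Each of the other $18$ consists of the stations of one ring in one residue class modulo $6$, together with all gates of the other two rings. For each $\alpha$ there is a group $\Lambda_\alpha$ of $L$ leaders, which conflict with every link outside $S_\alpha\cup\Lambda_\alpha$.

A conflict between two sets means that every link of one conflicts with every link of the other. Every station is a firm set.

The vector $\boldsymbol\eta^*$ gives each link the following rate.

| Links | Rate |
|---|---|
| Leaders | $1/19$ |
| Gates | $10^{-3}$ |
| Stations of rings 1 and 2 | $10^{-6}$ |
| Stations of ring 3 | $2\cdot10^{-6}$ |

Sharing time equally among the sets $S_\alpha\cup\Lambda_\alpha$ supports these rates. Taking one leader from each group gives a clique of total rate one. Thus $\boldsymbol\eta^*$ has load one.

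A schedule is *led* if a leader is active. It is *open* if it is contained in some $S_\alpha$, and *closed* if it is neither led nor open. In a closed schedule every leader is blocked. Any schedule with two active stations of different residues is closed.

**Lemma 5.** *A closed schedule has an active station, and all its active stations lie within three consecutive positions of one ring. In that ring, one of the following holds.*

*(a) The active stations lie in one block $B_i$. Then $G_i$ is unblocked, the other gates of the ring are inactive, and $B_i$ is unblocked.*

*(b) The active stations meet two blocks $B_{i-2}$ and $B_i$. Then all gates of the ring are inactive, and $F_{i-1}\cup F_i$ is active and unblocked.*

**Proof:** A schedule of gates alone is open, and stations of different rings conflict. If a gate of the ring in question is active, the active stations lie in its block.

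Otherwise two active stations have different residues, since the schedule is not open. Any two such stations are within distance $2$. Two active stations with the same residue are both within distance $2$ of one with another residue, so they are within distance $4$ and must coincide. This proves the first assertion.

The rest follows from the list of conflicts. In (b), the positions $i-1$ and $i$ are within distance $2$ of every position of both blocks. One of them is active because $F_{i-2}$ and $F_{i+1}$ conflict. $\square$

## 4 Throughput Analysis

From now on $p=1/N$, the weight satisfies (2), and the rates are $\rho\boldsymbol\eta^*$ with $\rho\in[\epsilon,1-\epsilon]$. Proposition 1 follows from Propositions 3 and 4 below.

### 4.1 Instability of Delayed CSMA

**Proposition 3.** *For all $K,L\ge1$ and all $T\ge2$, the ring network is transient.*

**Proof:** Put $\eta=10^{-6}\rho$, so that $n\eta>3$.

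Suppose first that $2T\eta>1$. Split ring 3 into $n/3$ triples of consecutive stations, and divide the channels among them as evenly as possible. The triples are firm, and by Lemma 5 every station outside a triple conflicts with it. Each link receives a fraction at most $\lceil3T/n\rceil/T\le\max(1/T,6/n)$ of the channels. This is less than its rate $2\eta$, so Proposition 2 applies.

Now suppose that $2T\eta\le1$, so in particular $\eta<1/T$. Give $\lfloor T/2\rfloor$ channels to ring 1 and the rest to ring 2. We describe one of these rings, whose fraction of the channels is $s\in[1/3,2/3]$. The other is treated in the same way, with its own constants.

*Initial state.* Since $3s<n\eta$ and $s>\eta$, there is $\zeta>1$ with $s(1-\zeta^{-3})=\eta(1-\zeta^{-n})$. For a large $X$, put $t_k=X\zeta^k$ for $k\in\mathbb Z$. Then
$$s(t_k-t_{k-3})=\eta(t_k-t_{k-n}). \tag{4}$$
Write "station $k$" for $F_{k\bmod n}$. We intend station $k$ to be served from about $t_{k-3}$ until it empties at about $t_k$.

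Start the clock at $t_0=X$, with exactly the links of stations $1,2,3$ active on the channels of the ring. For $1\le k\le n$, give both links of station $k$ the queue
$$\lfloor\eta(t_0-t_{k-n})-s(t_0-t_{k-3})^+\rfloor,$$
which is nonnegative by (4). All queues outside the stations of rings 1 and 2 are empty.

Put $\tau_k=t_k$ for $k\le0$. For $k\ge1$, let $\tau_k$ be the first time after $\max(\tau_{k-3},t_0)$ at which a link of station $k$ has queue at most $t_k^{2/3}$. For each ring and each $k\ge1$, we define three *failures*.

- **(F1)** At some time $t\le2t_k$, the interval $[t_0,t]$ is not $2t_k$-typical.
- **(F2)** Station $k$ loses a channel at a time in $(\tau_{k-3},\min(\tau_k,2t_k)]$.
- **(F3)** On some channel of the ring, station $k+3$ does not become active during $(\tau_k,\tau_k+t_k^{3/4}]$.

*Evolution before the first failure.* We claim that for large $X$, until the first failure in either ring, the following hold in both rings for $k\ge0$.

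1. $\tau_k=(1+O(X^{-1/4}))\,t_k$. That is, $\tau_k$ neither precedes this window nor is delayed beyond it.
2. During $[\tau_k,\tau_{k+1}]$, stations $k+1$ and $k+2$ hold all channels of the ring. So does station $k+3$ from time $\tau_k+t_k^{3/4}$ on.

We argue by induction on time. Suppose that statement 2 has held so far. By Lemma 5, stations are active only on the channels of their own ring. Moreover, station $k$ is inactive between $\tau_{k-n}+t_{k-n}^{3/4}$ and $\tau_{k-3}$. It is unblocked on all channels of the ring from $\tau_{k-3}+t_{k-3}^{3/4}$ until $\tau_k$.

The two links of a station are unblocked in the same slots, so each is served whenever the other is, except for missed slots and slots in which its queue is below $\sqrt{2t_k}$. Counting from the last time the longer queue was below that level, or from $t_0$, shows that the two queues differ by $O(t_k^{2/3})$ up to time $2t_k$. In particular, both are $O(t_k^{2/3})$ at $\tau_k$.

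Typicality now gives, for each link $u$ of station $k$ and for $\max(\tau_{k-3},t_0)\le t\le\min(\tau_k,2t_k)$,
$$Q_u(t)=\eta(t-\tau_{k-n})-s(t-\tau_{k-3})+O(t_k^{3/4}). \tag{5}$$
For $k\le n$, this uses the choice of initial queues.

The main term of (5) has slope $-(s-\eta)$. Provided its zero is at $(1+o(1))t_k$, the time $\tau_k$ is within $O(t_k^{3/4})$ of that zero. With $D'_k=\tau_k-\tau_{k-3}$, this reads
$$(s-\eta)D'_k=\eta\sum_{j=1}^{n/3-1}D'_{k-3j}+O(t_k^{3/4}).$$
By (4), the numbers $D_k=t_k-t_{k-3}$ satisfy the same recursion without error. Its coefficients are positive, so the relative errors $e_k=|D'_k/D_k-1|$ satisfy
$$e_k\le\max_{j<k}e_j+O(t_k^{-1/4}),\qquad e_k=0\ \text{ for }k\le0.$$
Hence $\sup_ke_k=O(X^{-1/4})$. Since $\tau_k=\sum_{j\ge0}D'_{k-3j}$, this gives statement 1. The same estimate, applied to the earlier indices, verifies the proviso at each step.

For large $X$, statement 1 implies $\tau_k+t_k^{3/4}<\tau_{k+1}<2t_{k+1}$. In the absence of (F2) and (F3), statement 2 therefore persists. This proves the claim.

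*Probability of failure.* For a given $k$, (F1) has probability $O(t_k^{-1/6})$. By Lemma 4 with $\ell\equiv t_k^{2/3}$, (F2) is the first failure with probability $O(t_k^{-1/3})$.

For (F3), statement 2 for the *other* ring shows that the gates of this ring are unblocked on at least a third of the channels. They start empty, so by (3) their queues are $O(t_k^{2/3})$ up to time $2t_k$.

Fix a channel of this ring, after time $\tau_k$. Since stations $k+1$ and $k+2$ hold it, the only neighbors of station $k+3$ that can be active are station $k$ and, if $k+1$ is even, the gate $G_{k+1}$. These two conflict. By (P3), each spell of activity of either is followed by an update in which station $k+3$ is unblocked, and that station then turns on with probability at least $\beta$. So, except with probability $O(1/t_k)$, at most $\log^2t_k$ spells occur before it does.

By Lemma 3, with $\mathcal K$ the channels of the other ring, a spell of the gate lasts $O(t_k^{2/3})$ slots. During a spell of station $k$, that station is unblocked on the present channel, and $\eta<1/T$. By (3), its queues grow by $O(t_k^{2/3})$. They therefore stay $O(t_k^{2/3}\log^2t_k)$ over all the spells, and Lemma 3, with $\mathcal K$ the present channel, bounds each spell of the station by the same order.

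The total time is $O(t_k^{2/3}\log^4t_k)<t_k^{3/4}$, and the exceptional probabilities sum to $O(1/t_k)$.

Summing over $k$ and the two rings, a failure ever occurs with probability $O(X^{-1/6})<1$. Otherwise every schedule is closed forever, and all leader queues grow linearly. $\square$

### 4.2 Stability of Conventional CSMA

With one channel, gates are hardly served during a closed period. They fill up, and one of them then captures the medium and ends the period. Because leaders are numerous, an open schedule almost always passes to a led one, and led periods use the medium efficiently. The delicate point is that closed periods must start rarely compared with changes of the leading group, uniformly as $L$ grows.

**Proposition 4.** *There are $K$ and $L$, depending only on $\epsilon$, for which the ring network is positive recurrent when $T=1$.*

**Proof:** The proof is given in the Appendix. $\square$

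## 5 Conclusion

Delayed CSMA preserves the stationary schedule distribution for fixed fugacities, but it does not preserve the feedback between a link's queue and its hold on the medium. For local weights satisfying (2) and access probability $1/N$, this can turn a network that is stable at load $1-\epsilon$ into one that is unstable at load $\epsilon$, already for $T=2$.

This does not contradict the throughput optimality proved in [1], which concerns slower weights. Our separating network is large, and we have not tried to minimize it. The torus shows that instability also occurs on small, standard graphs, although we make no claim about conventional CSMA there.

## Appendix

**Proof of Proposition 4.** Throughout, $T=1$. Let $N_0=6n+3nK/2$ be the number of non-leaders, and take $L\ge N_0$, so that $N\le20L$. We use two kinds of error term.

- $\delta_L$ denotes a quantity that tends to zero as $L\to\infty$ for fixed $\epsilon,n,K$, uniformly in $h$, $\rho$ and the initial state.
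- $o(\cdot)$ refers to $X\to\infty$ with the network, $h$ and $\rho$ fixed, uniformly over the initial states considered.

Applying (3) and then Lemma 3 gives the following fact.

**(D)** *Let an independent set have rates at most $\eta<1$ and queues at most $q=O(X)$. Except with probability $o(1)$, it cannot stay both unblocked and active for more than $q/(1-\eta)+o(X)$ slots.*

We first show that the gates end closed periods.

**Lemma 6.** *If the schedule is closed and $\|Q\|\le X$, then it becomes open within $2\cdot10^6X/\epsilon$ slots, except with probability $36n/K+\delta_L+o(1)$.*

**Proof:** A closed period ends in an open schedule, because leaders are blocked. By (P3), its active stations belong to the same ring throughout. Put $t_1=10^6X/\epsilon$ and $z=6\cdot10^{-6}\rho t_1\ge6X$. With probability $1-o(1)$, the initial queue of each station link plus its arrivals up to time $2t_1$ is at most $z$.

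Let $g$ be a link of a gate $G_i$ of this ring, and fix $M\ge1$. Whenever $g$ is active during the period, $B_i$ is unblocked by Lemma 5. There are two cases.

- All four queues of $B_i$ are below $M$. Then these links all become inactive in the next slot with probability at least some $c(M)>0$, which ends the period. The expected number of such times is at most $1/c(M)$.
- Some queue of $B_i$ is at least $M$. Then that link either sends a packet or misses the next slot at level $M$. Up to time $2t_1$, at most $4z$ packets are sent, and the expected number of missed slots is $O(1+X/M)$ by Lemma 2.

Let $X\to\infty$ and then $M\to\infty$. It follows that, with probability $1-o(1)$, every such $g$ is served at most $5z$ times in the period before time $2t_1$. So at all times of the period in $[t_1,2t_1]$,
$$Q_g\ge10^{-3}\rho t_1-5z-o(X)\ge100z.$$

Suppose that the period lasts until $t_1$. While case (b) of Lemma 5 persists, its two blocks do not change, by (P3) and Lemma 5 applied to the union of consecutive schedules. By (D), within $2z$ slots the period ends or case (a) occurs, say with block $B_i$.

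The gate $G_i$ then stays unblocked until a station link attempts or the period ends. In each slot, some station link attempts with probability at most $6n/N$. If $G_i$ is inactive, one of its links turns on, with no other link attempting, with probability at least $K/(6N)$. Except with probability $36n/K+o(1)$, within $z$ slots either the period ends or a link of $G_i$ is active.

By (P2), that link turns off during the next $2z$ slots of the period with probability at most $1/N$. As long as it stays on and the period lasts, $B_i$ is unblocked and active. By (D), this cannot continue for $2z$ slots. The period therefore ends by time $t_1+5z\le2t_1$. $\square$

Next we compare the non-leaders with their leaders, in the spirit of the "natural states" of [7]. Fix a leader $v_\alpha$ in each group, and put
$$R_{\alpha,u}=Q_u-Q_{v_\alpha}/16\quad(u\in S_\alpha),\qquad R=\max_{\alpha,u}R_{\alpha,u}.$$

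**Lemma 7.** *Each of the following holds except with probability $\delta_L$.*

*(a) If $\|Q(0)\|\le X$ and $X\ge6N$, then $R\le N^2$ at time $2000X/\epsilon$.*

*(b) For every $\alpha$ and $u\in S_\alpha$, as long as $\Lambda_\alpha$ stays inactive, $R_{\alpha,u}(t)-R_{\alpha,u}(0)$ is at most $N^2$, and is at most $-2N^3$ once $t\ge N^4$.*

**Proof:** While $\Lambda_\alpha$ is inactive, the increments of $R_{\alpha,u}$ are at most $A_u(t)-A_{v_\alpha}(t)/16$. These are bounded and i.i.d., with mean at most $\rho(10^{-3}-1/304)\le-\epsilon/500$. Hoeffding's inequality, summed over $t$, gives (b).

For (a), let $Y_u=Q_u+6N\cdot\mathbf 1\{u\text{ inactive}\}$. If $u$ is unblocked, (P1) and (P2) bound its drift by $\eta_u-1+7/(Q_u+2)$ when $Q_u\ge1$, and by $4$ in all cases. Thus, for unblocked $u$,
$$\mathbb E\,\Delta Y_u\le-\tfrac12+\tfrac92\,\mathbf 1\{Q_u<26\}. \tag{6}$$

Now put $Y=Y_u-Q_{v_\alpha}/16$. If $u$ is unblocked, the drift of $Y$ exceeds that of $Y_u$ by at most $1/16$. If $u$ is blocked, then so is $v_\alpha$, and the drift of $Y$ is at most $-\epsilon/500$.

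The increments of $Y$ and $Y_u$ are at most $6N+2$ in size, and exceed $2$ with probability at most $1/N$. So Lemma 1 applies to $Y$ with $b=50N$, $c=\epsilon/500$ and $d=5$. Since $Y(0)\le2X$ and $R_{\alpha,u}\le Y$, taking $y=N^2$ and a union bound proves (a). $\square$

Define the workload
$$V=\sum_\alpha\max_{v\in\Lambda_\alpha}Q_v.$$
The next lemma describes led periods. It is essential that $\kappa$ does not depend on $L$.

**Lemma 8.** *Suppose that $\Lambda_\alpha$ is active at time $0$, and let $\tau$ be the first time it is inactive. Then $\sigma(\tau)$ is open, and the following hold for large $L$.*

*(a) For each $v\in\Lambda_\alpha$, we have $\tau\ge\max(N^4,Q_v(0)/2)$ except with probability $\delta_L$.*

*(b) Except with probability $\delta_L$, $Q_u(\tau)\le(Q_u(0)-\tau/4)^++N^2$ for all $u\in S_\alpha$.*

*(c) If $R(0)\le2N^3$, then $\sigma(\tau)$ is empty with probability at least $\kappa$, where $\kappa>0$ depends only on $N_0$.*

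*(d) If $\|Q(0)\|\le X$, then $\tau\le1.1X$ and $V(\tau)\le V(0)-\epsilon\tau+o(X)$, except with probability $o(1)$.*

**Proof:** Up to time $\tau$, the process agrees with the *free process*, in which links outside $S_\alpha\cup\Lambda_\alpha$ still attempt but never become active. We work with the free process.

(a) A leader that is active at time $0$ stays active for $\sqrt N$ slots, except with probability $\delta_L$. While fewer than $L/2$ leaders of the group have been selected, each slot selects a new one with probability at least $(L/2)/(3N)\ge1/120$. So, except with probability $\delta_L$, at least $\sqrt N/200$ have been selected by time $\sqrt N$.

A leader whose most recent coin was at most $1/2$ is active. Given the selections, the group is therefore inactive at any fixed later time with probability at most $2^{-\sqrt N/200}$. A union bound gives $\tau\ge N^4$.

Except with probability $\delta_L$, the link $v$ is active at some time before $N^4$. Its queue is at least $Q_v(0)/2$ during the first $Q_v(0)/2$ slots, so it turns off in one of them with probability at most $1/N$. This proves (a).

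(b) Let $\mathcal H$ be generated by the arrivals, selections and coins of $\Lambda_\alpha$ at all times. Then $\tau$ is $\mathcal H$-measurable. Call a slot *quiet* if no link outside $S_\alpha\cup\Lambda_\alpha$ attempts.

Given $\mathcal H$, slots are quiet independently, each with probability at least $1/3$. Indeed, a slot that selects a member of $\Lambda_\alpha$ is quiet. Any other slot is quiet with conditional probability at least the probability that no link outside $S_\alpha$ attempts, which is at least $1/e$.

The attempts, arrivals and coins of $S_\alpha$ are independent of $\mathcal H$ and of the other links' attempts. A link of $S_\alpha$ that attempts in a quiet slot is selected. So, given $\mathcal H$ and the past, it is selected with probability between $1/(3N)$ and $1/N$, and (6) still holds. Lemma 1, with $b=50N$, $c=1/2$ and $d=5$, gives for every $t$
$$\mathbb P\{Q_u(t)>(Q_u(0)-t/4)^++6N+y\mid\mathcal H\}\le41e^{-y/(200N)}. \tag{7}$$
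Taking $t=\tau$ proves (b).

(c) Choose an integer $\omega$ with $41N_0e^{-(\omega-6)/200}\le1/2$, and put $t'=\tau-(2\omega+4)N$. Condition on $\mathcal H$, on the event in (a) for $v_\alpha$. For large $L$ and all $u\in S_\alpha$,
$$Q_u(0)\le Q_{v_\alpha}(0)/16+2N^3\le t'/4. \tag{8}$$
By (7), with probability at least $1/2$, all queues of $S_\alpha$ are at most $\omega N$ at time $t'$.

Split $(t',\tau]$ into parts of lengths $N$, $(2\omega+2)N$ and $N$. With conditional probability at least $1/2$, the first and last parts each contain at least $N/4$ quiet slots. Given also the attempts outside $S_\alpha$, the links of $S_\alpha$ evolve independently. For each of them, the following event has probability bounded below in terms of $\omega$ alone:

- it attempts exactly twice in $(t',\tau]$, in a quiet slot of the first part and in a quiet slot of the last;
- its first coin is at most $1/2$, and its second exceeds $1/2$;
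- it receives at most $(\omega+1)N$ packets in the middle part.

On this event the link is active throughout the middle part, so its queue reaches zero. By (1), the queue stays zero while the link is active. Since $h(0)=0$, the link turns off at its second attempt. Multiplying over at most $N_0$ links proves (c).

(d) Let $x=\max_{\Lambda_\alpha}Q_v(0)$. By (D), $\tau\le x/(1-\rho/19)+o(X)\le1.1X$. By (3), the longest queue of $\Lambda_\alpha$ at time $\tau$ is then at most $x-(1-\rho/19)\tau+o(X)$. Each of the other $18$ maxima grows by at most $\rho\tau/19+o(X)$. So $V$ falls by at least $(1-\rho)\tau-o(X)$. $\square$

Call a state *regular* if its schedule is open and $R\le N^3$. Put $C_0=10^{10}/\epsilon^2$, and fix $K\ge144n(C_0+1)$.

**Lemma 9.** *For large $L$, and then for large $X$, from any state with $\|Q\|\le X$ the expected time of the next visit to a regular state is at most $2C_0X$.*

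**Proof:** Wait $2000X/\epsilon$ slots, after which $R\le N^2$ by Lemma 7(a). Restart the clock. If the schedule is open, the state is regular.

If it is closed, wait until it opens. Lemma 6 bounds the wait, and $R\le2N^2$ at its end by Lemma 7(b).

If it is led by $\Lambda_\alpha$, wait until the time $\tau$ of Lemma 8. By part (b) of that lemma, for $u\in S_\alpha$,
$$Q_u(\tau)\le(Q_{v_\alpha}(0)-\tau)^+/16+2N^2\le Q_{v_\alpha}(\tau)/16+2N^2.$$
Lemma 7(b) covers the other groups, so again $R\le2N^2$. Lemma 8(d) bounds the wait.

In all cases a regular state is reached within $C_0X$ slots in total, except with probability
$$36n/K+\delta_L+o(1)\le\frac1{2(C_0+1)}.$$
If this fails, then $\|Q\|\le(C_0+1)X$ after those slots, and we repeat the argument. The expected time is at most $\sum_{k\ge0}2^{-k}C_0X$. $\square$

We can now establish a negative drift. Start in a regular state with $\|Q\|=X$ large. In an open schedule, some non-leader attempts with probability at most $N_0/N$, while a leader turns on with probability at least $L/(6N)\ge1/120$. Except with probability $\delta_L$, a led period therefore begins within $\sqrt N$ slots, with $R\le2N^3$. Call this wait and the led period together a *round*.

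Except with probability $\delta_L$, the round ends in a regular state. For the leading group this follows from (8) and Lemma 8(b). For the other groups it follows from Lemmas 8(a) and 7(b).

A *cycle* runs for two rounds or for $8X$ slots, whichever is shorter, and then continues, if necessary, until the state is regular. By Lemma 8(d), except with probability $\delta_L+o(1)$, the cycle consists of just the two rounds, and $V$ falls by at least $\epsilon$ times their duration, minus $o(X)$. In the exceptional case, Lemma 9 bounds the expected length of the cycle by $(8+18C_0)X$, and $V$ grows by at most $19$ per slot.

Since $R\le N^3$ and $X$ is large, the queue of length $X$ belongs to a leader $v^*$. By Lemma 8(c), the first round ends with an empty schedule with probability at least $\kappa/2$. The group of $v^*$ then turns on in the next slot with probability at least $1/120$. By Lemma 8(a), the two rounds then last at least $X/2$ slots in total, except with probability $\delta_L$. Hence, over a cycle,
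$$\mathbb E\,\Delta V\le-\Big(\frac{\kappa}{240}-\delta_L\Big)\frac{\epsilon X}{2}+19(8+18C_0)\,\delta_LX+o(X).$$

Neither $\kappa$ nor $C_0$ depends on $L$, $h$ or $\rho$. We can thus fix $L$, depending only on $\epsilon$, so that $\mathbb E\,\Delta V\le-\kappa\epsilon X/1000$ whenever $X$ exceeds some $X_1=X_1(\epsilon,h,\rho)$.

The expected length of a cycle is at most $(8+18C_0)X$. So, for some $\gamma>0$, the process $V(t)+\gamma t$, observed at the ends of cycles, is a nonnegative supermartingale until $\|Q\|\le X_1$. From a regular state, the finite set $\{\|Q\|\le X_1\}$ is therefore reached in expected time at most $V/\gamma$.

From any state of that set, Lemma 9 gives a later visit to a regular state in finite expected time, and $V$ has finite mean at that visit. The expected return time to the finite set is thus finite, and the chain is positive recurrent. $\square$
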